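# Robust single-item lot sizing with three lead-time scenarios is NP-hard to approximate within $T^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust lot-sizing; Uncertain lead time; Discrete scenarios; Hardness of approximation

## Abstract

We study minmax robust uncapacitated lot sizing (RULS) over $T$ periods, where the lead times are given by discrete scenarios and orders may cross. Hnaien and Afsar (2017) state that this problem is NP-hard with two scenarios. We prove that with three scenarios it is NP-hard to approximate within $T^{1-\varepsilon}$, for every fixed $\varepsilon>0$. This holds even when all lead times and demands are at most $T^{\varepsilon}$, setup costs are 0 or 1, production is free, and the holding cost is $T^3$ in every period. The exponent is optimal, since ratio $T$ is attainable in polynomial time for any number of scenarios. The lower bound extends to the versions with capacities and lost sales. With two scenarios and polynomially bounded integer data, we show that no constant ratio is attainable unless P = NP, but that ratio $O(T^{3/4}\log T)$ is attainable.

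## 1. Introduction

In single-item lot sizing, a planner meets a sequence of demands by trading setup costs against inventory costs. Without capacities, the deterministic problem is solved by the dynamic program of Wagner and Whitin (1958), and in $O(T\log T)$ time by Wagelmans et al. (1992). Brahimi et al. (2017) survey its variants.

Several robust models deal with uncertain lead times. Thorsen and Yao (2017) and Thevenin et al. (2022) develop solution methods for budgeted uncertainty sets. Guillaume et al. (2026) also use budgeted sets. They prove NP-hardness for a criterion that mixes best and worst cases, and inapproximability of the best-case problem when orders may cross.

We consider the model of Hnaien and Afsar (2017). The order quantities are fixed in advance, and each scenario assigns a lead time to each order period. The goal is to minimize the setup and production costs plus the worst holding cost. Their Theorem 1 states that the problem is NP-hard with two scenarios, and says nothing about approximation. Moreover, the orders in their reduction have no setup cost. With continuous quantities such instances are linear programs, so we do not rely on that reduction.

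The closest inapproximability results concern other problems. Chen et al. (2025) reduce the directed Steiner tree problem to fixed-charge transportation. Even et al. (2005) and Chakrabarty et al. (2015) reduce label cover to directed fixed-cost flow, which rules out ratios $2^{(\log n)^{1-\varepsilon}}$ unless NP has quasi-polynomial algorithms. Amaldi and Kann (1998) prove a bound of the same form for sparse solutions of rational linear systems. Recently, Song (2026; see Gao, 2026) proved $N^{1-\varepsilon}$-hardness of the nearest codeword problem for binary codes of length $N$. That result does not transfer directly. Its equations are over a finite field, whereas order quantities are real, and small violations of a balance equation cost little.

This paper makes three contributions. First, we prove that three scenarios make RULS NP-hard to approximate within $T^{1-\varepsilon}$, even with polynomially bounded data and lead times at most $T^\varepsilon$ (Theorem 1). To our knowledge, no polynomial lower bound on the ratio was known for any number of scenarios. Second, by adapting the known reduction for fixed-cost flow, we strengthen the two-scenario statement to strong NP-hardness and hardness of every constant ratio (Theorem 2). Third, we show that Theorem 1 is sharp in three respects (Section 4). Unless P = NP, its exponent cannot exceed one, and for polynomially bounded integer data its three scenarios cannot be reduced to two. Unless 3SAT can be solved in time $2^{n^{o(1)}}$, its lead times cannot be reduced to $T^{o(1)}$.

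The proof of Theorem 1 borrows three tools. The copying of a variable along a cycle of complementary quantities comes from De Loera and Onn (2006). The hash functions are those of Parvaresh and Vardy (2005), analysed as in Guruswami et al. (2009); Song's reduction uses labels of the same kind. Gap amplification by self-composition is standard (see Arora et al., 1997). We combine these tools with a decoding argument on a binary tree that tolerates small errors, and with a layout that keeps the horizon and the lead times short.

## 2. Formulation and complexity of RULS without lost sales

### 2.1. The aggregate model

We keep the notation of Hnaien and Afsar (2017). All numerical data are nonnegative integers.

**Parameters:**

- $T$: number of periods
- $\Omega$: set of scenarios
- $s_t,\ c_t,\ h_t$: setup cost, unit production cost and unit holding cost of period $t$
- $d_t$: demand of period $t$, with $D=\sum_t d_t$
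- $L_t^\omega$: lead time of the order of period $t$ in scenario $\omega$

**Variables:** $Z_t$ is the quantity ordered in period $t$, and $Y_t$ indicates a setup. In scenario $\omega$, $X_t^\omega$ is the quantity received in period $t$ and $I_t^\omega$ is the closing inventory, with $I_0^\omega=0$.

$$\min\ \sum_{t=1}^T (s_tY_t+c_tZ_t)+\max_{\omega\in\Omega}\sum_{t=1}^T h_tI_t^\omega \tag{1}$$

$$I_{t-1}^\omega+X_t^\omega=d_t+I_t^\omega\qquad\forall t,\ \forall\omega \tag{2}$$

$$X_t^\omega=\sum_{t':\ t'+L_{t'}^\omega=t}Z_{t'}\qquad\forall t,\ \forall\omega \tag{3}$$

$$0\le Z_t\le MY_t,\qquad Y_t\in\{0,1\},\qquad I_t^\omega\ge0\qquad\forall t,\ \forall\omega \tag{4}$$

Here $M\ge D$. Lowering an order that exceeds $D$ to $D$ preserves feasibility and does not raise the cost, so $M$ only serves to force the setups. A feasible solution is called a *plan*, and OPT denotes the optimal cost. Approximation ratios refer to feasible instances. Once $Y$ is fixed, (1)–(4) is a linear program.

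### 2.2. The complexity of the three-scenario problem

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Consider the feasible RULS instances with $|\Omega|=3$ and*

$$s_t\in\{0,1\},\qquad c_t=0,\qquad h_t=T^3,\qquad d_t\le T^\varepsilon,\qquad L_t^\omega\le T^\varepsilon\qquad\forall t,\ \forall\omega .$$

*It is NP-hard to distinguish those with $\mathrm{OPT}\le T^\varepsilon$ from those with $\mathrm{OPT}\ge T^{1-\varepsilon}$. Unless P = NP, no polynomial algorithm has ratio $T^{1-\varepsilon}$ on these instances.*

The transformation starts from 3SAT and passes through linear equations. A *system* is a finite set of homogeneous linear equations, with coefficients in $\{-1,0,1\}$, in nonnegative real variables. One variable $\rho$ is the *head*, and some of the others are *priced*. An *occurrence* is a nonzero coefficient. Every variable and every equation has at least one occurrence.

For a vector $x\ge0$ and a set $S$ of priced variables, let

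$$\operatorname{err}(x,S)=\sum_{\text{equations}}|\text{residual at }x|\ +\sum_{p\text{ priced},\ p\notin S}x_p .$$

We use the following terms.

- The system is *$k$-solvable* if it has a 0–1 solution in which $\rho=1$ and at most $k$ priced variables equal 1.
- For $\Lambda\ge1$, it is *$(K,\Lambda)$-resistant* if $x_\rho\le\Lambda\operatorname{err}(x,S)$ for all $x\ge0$ and all $S$ with $|S|<K$.
- The *completed* system has the additional equation $\rho=1$. This equation is not counted in err.
- A numbering $1,\dots,W$ of the occurrences has *span* $\sigma$ if any two occurrences in the same equation, or of the same variable, have numbers that differ by less than $\sigma$.

We first show that three scenarios can express any system.

**Lemma 1.** *Let a completed system have $W$ occurrences, numbered with span $\sigma$, and let $H$ be a positive integer. In time polynomial in $W$, $\sigma$ and $\log H$, one can build a feasible three-scenario instance with $T=3(W+\sigma)+1$, $s_t\in\{0,1\}$, $c_t=0$, $h_t=H$, $d_t\le\sigma$ and $L_t^\omega\le6\sigma$, such that:*

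1. *if the system is $k$-solvable, some plan with all $Z_t\in\{0,1\}$ costs at most $k$;*
2. *if the system is $(K,\Lambda)$-resistant and $H\ge17\Lambda WK$, every plan costs at least $K$.*

**Proof.** Occurrence $i$ has three orders $P_i,Q_i,F_i$, placed in periods $3i-2,\ 3i-1,\ 3i$. We use the same symbols for their quantities. It also has three delivery periods

$$u_i=3(i+\sigma)-2,\qquad u_i^+=u_i+1,\qquad u_i^-=u_i+2 .$$

Let $\operatorname{next}(i)$ be the next occurrence of the same variable, in cyclic order. The setup cost of $P_i$ is 1 if $i$ is the first occurrence of a priced variable. All other setup costs are 0.

Every period $u_i$ has demand 1. Consider an equation $e$ with $n_e^+$ positive coefficients, $n_e^-$ negative coefficients and right-hand side $b_e\in\{0,1\}$. Write $e^+$ and $e^-$ for the periods $u_i^+$ and $u_i^-$ of its first occurrence $i$. Give them demands $n_e^-+b_e$ and $n_e^+-b_e$, respectively. All remaining demands are 0.

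The demands of $e^+$ and $e^-$ are nonnegative and add up to the number of occurrences in $e$, which is at most $\sigma$. We can therefore assign each occurrence $i$ of $e$ to a period $\varphi(i)\in\{e^+,e^-\}$, so that the number assigned to each period equals its demand.

For an occurrence $i$ in equation $e$, the arrival periods are as follows.

| Order | Scenario 1 | Scenario 2 | Scenario 3 |
|---|---|---|---|
| $P_i$ | $u_i$ | $u_i$ | $e^+$ if the coefficient is $+1$, otherwise $e^-$ |
| $Q_i$ | $u_i$ | $u_{\operatorname{next}(i)}$ | $e^-$ if the coefficient is $+1$, otherwise $e^+$ |
| $F_i$ | $\varphi(i)$ | $\varphi(i)$ | $u_i$ |

Orders placed after period $3W$ arrive in period $T$ in every scenario. An order of occurrence $i$ always arrives in a delivery period of some $i'$ with $|i-i'|<\sigma$. Hence all lead times lie between 0 and $6\sigma$. Setting all $P_i,Q_i,F_i$ to 1 delivers at least the demand in every period, so the instance is feasible.

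**1.** Let $x$ be a solution that witnesses $k$-solvability. For an occurrence $i$ of variable $p$, put $P_i=x_p$, $Q_i=1-x_p$ and $F_i=1$, and order nothing else. In scenario 3, period $e^+$ receives $n_e^-$ plus the left-hand side of $e$, and period $e^-$ receives $n_e^+$ minus that left-hand side. These are their demands. All other deliveries equal the demands by construction. No inventory is held, and the setup cost is at most $k$.

**2.** Suppose that a plan costs less than $K$, and put $\eta=K/H$. In each scenario the inventories sum to at most $\eta$. By (2),

$$\sum_t|X_t^\omega-d_t|\le2\eta\qquad(\omega=1,2,3). \tag{5}$$

Define $x_p$ as the quantity $P_i$ of the first occurrence $i$ of $p$. Let $S$ be the set of priced variables with $x_p>0$. Each of them pays a setup, so $|S|<K$.

We have

$$P_{\operatorname{next}(i)}-P_i=(P_{\operatorname{next}(i)}+Q_i-1)-(P_i+Q_i-1).$$

The two brackets are the deviations $X_t^\omega-d_t$ of period $u_{\operatorname{next}(i)}$ in scenario 2 and of period $u_i$ in scenario 1. Summing along the occurrences of $p$ and using (5), we obtain $|P_i-x_p|\le4\eta$ for every occurrence $i$ of $p$. It follows that $|Q_i-(1-x_p)|\le6\eta$.

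Now apply (5) to the periods $e^+$ in scenario 3. The absolute residuals of the completed system at $x$ sum to at most $2\eta+6\eta W\le8\eta W$. Thus $x_\rho\ge1-8\eta W$ and $\operatorname{err}(x,S)\le8\eta W$. Resistance gives $1\le16\Lambda\eta W\le16/17$, a contradiction. □

We next construct systems for which $K$ is much larger than $k$. Fix an integer $m\ge3$. For a power of two $n\ge6m$, put

$$\lambda=n^m,\qquad q=n^{m+2},\qquad K=\lambda^m=n^{m^2}.$$

Identify $w\in\{0,1\}^n$ with the polynomial $w(\theta)=\sum_{i=0}^{n-1}w_i\theta^i$ over $\mathbb F_2$. The polynomials $\theta^{2\cdot3^l}+\theta^{3^l}+1$, $l\ge 0$, are irreducible over $\mathbb F_2$ (van Lint, 1999). Let $E$ be one of them with $n\le\deg E<3n$. Define

$$w^{[i]}=w^{\lambda^i}\bmod E,\qquad g_y(w)=\big(w^{[0]}(y),\dots,w^{[m-1]}(y)\big)\in\mathbb F_q^m\qquad(y\in\mathbb F_q).$$

Since $\lambda$ is a power of two, $g_y(w+w')=g_y(w)+g_y(w')$. The next lemma is a form of the argument of Guruswami et al. (2009). We include its short proof.

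**Lemma 2.** *Let $V\subseteq\mathbb F_q^m$ with $|V|<K$. Fewer than $K$ strings $w$ satisfy $g_y(w)\in V$ for at least $q/2$ values of $y$.*

**Proof.** The polynomials in $m$ variables over $\mathbb F_q$ with degree less than $\lambda$ in each variable form a space of dimension $K$. Hence a nonzero such polynomial $G$ vanishes on $V$.

Let $w$ be as in the statement. The univariate polynomial $G(w^{[0]},\dots,w^{[m-1]})$ has degree less than $3n\lambda m\le q/2$ and has at least $q/2$ roots. It is therefore zero. Evaluate it at a root $\xi$ of $E$ in the algebraic closure of $\mathbb F_q$. This shows that $w(\xi)$ is a root of $G(\theta,\theta^\lambda,\dots,\theta^{\lambda^{m-1}})$.

This last polynomial has degree less than $K$, and it is nonzero because base-$\lambda$ expansions are unique. Finally, $w\mapsto w(\xi)$ is injective, since $\xi$ has degree at least $n$ over $\mathbb F_2$. □

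**Lemma 3.** *Given a 3SAT formula with $n$ variables and between 1 and $n$ clauses, one can build in time $n^{O_m(1)}$ a system with $N=(2n-1)q^{m+1}$ priced variables, such that:*

1. *if the formula is satisfiable, the system is $k$-solvable with $k=(2n-1)q$;*
2. *otherwise, the system is $(K,2n^4)$-resistant.*

**Proof.** Take a complete binary tree whose leaves are the $n$ Boolean variables, and call its root $v_0$. An *assignment at* a node $v$ gives values to the variables below $v$. When it is used as a polynomial, it is extended by zeros. An assignment at an inner node is a pair of assignments at its two children.

We use two kinds of *tests* $\tau$, each with a set of values and an operation on that set.

- For each $y\in\mathbb F_q$, the test $g_y$ takes values in $\mathbb F_q^m$, and the operation is addition.
- For each clause, the test takes the value 1 if the assignment makes a literal of the clause true, and 0 otherwise. The operation is Boolean OR.

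Put $R=n^2K^4$, a power of two. For $r\in\mathbb F_R$, call $w(r)$ the *fingerprint* of $w$, and call $(w(r),\tau(w))$ its *state* for $(r,\tau)$. Let $\oplus$ add the fingerprints of two states and combine their test values. If the two halves of an assignment have states $z'$ and $z''$, the assignment has state $z'\oplus z''$.

The variables are the head $\rho$, the priced variables $\pi(v,y,b)$ with $y\in\mathbb F_q$ and $b\in\mathbb F_q^m$, and the unpriced variables

$$\alpha(v,r,a),\qquad \mu(v,r,\tau,z),\qquad \nu(v,r,\tau,z',z'').$$

Here $r,a\in\mathbb F_R$, and $z,z',z''$ range over all pairs of an element of $\mathbb F_R$ and a value of $\tau$. The variables $\nu$ exist only at inner nodes. For all indices we impose

$$\sum_b\mu(v,r,\tau,(a,b))=\alpha(v,r,a), \tag{6}$$

$$\sum_a\mu(v,r,g_y,(a,b))=\pi(v,y,b), \tag{7}$$

$$\sum_a\alpha(v_0,r,a)=\rho. \tag{8}$$

At an inner node $v$ with children $v'$ and $v''$, we impose

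$$\begin{aligned}
\sum_{z''}\nu(v,r,\tau,z',z'')&=\mu(v',r,\tau,z'),\\
\sum_{z'}\nu(v,r,\tau,z',z'')&=\mu(v'',r,\tau,z''),\\
\sum_{z'\oplus z''=z}\nu(v,r,\tau,z',z'')&=\mu(v,r,\tau,z).
\end{aligned} \tag{9}$$

Finally, we impose

$$\mu(v,r,\tau,z)=0 \tag{10}$$

in two cases. In the first, $v$ is a leaf and $z$ is the state of neither assignment at $v$. In the second, $v=v_0$, $\tau$ is a clause test and the test value in $z$ is 0. For fixed $m$, all index sets have size polynomial in $n$.

**1.** Take a satisfying assignment. Set to 1 the head and the variables indexed by the true fingerprints, test values, states and pairs of states of its restrictions to the nodes. Set all other variables to 0. Equations (6)–(10) hold, and exactly one priced variable equals 1 for each pair $(v,y)$.

**2.** Suppose that the formula is unsatisfiable. Fix $x\ge0$ and $S$ with $|S|<K$, and put $\eta=\operatorname{err}(x,S)$. From now on, the names of the variables denote their values in $x$.

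*Candidates.* We define candidates and kept assignments from the leaves upward. At a leaf, both assignments are candidates. At an inner node, the candidates are the pairs of assignments kept at its children. A candidate $w$ at $v$ is *kept* if $\pi(v,y,g_y(w))\in S$ for at least $q/2$ values of $y$. Otherwise it is *rejected*.

Apply Lemma 2 with $V=\{b:\pi(v,y,b)\in S\text{ for some }y\}$. Fewer than $K$ assignments are kept at each node, so each node has at most $K^2$ candidates.

Two distinct candidates at a node have equal fingerprints for fewer than $n$ values of $r$. Over all nodes and pairs, this excludes fewer than $2n\cdot(K^4/2)\cdot n=R$ values. We can thus fix $r$ such that, at every node, the candidates have distinct fingerprints. We drop $r$ from the notation.

Let $\gamma(v,\tau)$ be the sum of $\mu(v,\tau,z)$ over all $z$ that are not the state of a candidate at $v$. Let $\delta(v,\tau)$ be the same sum over all $z$ that are not the state of a kept assignment. Put

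$$\gamma_v=\max_\tau\gamma(v,\tau),\qquad \delta_v=\max_\tau\delta(v,\tau),\qquad \beta_v=\sum_{w\text{ rejected at }v}\alpha(v,w(r)).$$

Each summation below uses an equation, or a priced variable outside $S$, at most once. Their total contribution to that summation is therefore at most $\eta$.

*Bound on $\gamma_v$.* At a leaf, (10) gives $\gamma_v\le\eta$. At an inner node, suppose that $z'\oplus z''$ is not the state of a candidate. Then $z'$ is not a kept state at $v'$, or $z''$ is not a kept state at $v''$. Summing (9) gives

$$\gamma_v\le\delta_{v'}+\delta_{v''}+\eta. \tag{11}$$

*Bound on $\beta_v$.* Consider the pairs $(w,y)$ such that $w$ is rejected at $v$ and $\pi(v,y,g_y(w))\notin S$. Add up (6), with $\tau=g_y$ and $a=w(r)$, over these pairs. Each rejected $w$ belongs to more than $q/2$ pairs, so the right-hand sides total at least $(q/2)\beta_v$.

On the left, a term with $b\ne g_y(w)$ does not have the state of a candidate, because $w$ is the only candidate with fingerprint $w(r)$. These terms are distinct, so they total at most $q\gamma_v$. Each term with $b=g_y(w)$ appears in an equation (7) whose priced variable lies outside $S$. Hence $(q/2)\beta_v\le q\gamma_v+\eta$, and so

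$$\beta_v\le2\gamma_v+\eta. \tag{12}$$

*Bound on $\delta_v$.* A state counted in $\delta(v,\tau)$ is either counted in $\gamma(v,\tau)$ or has the fingerprint of a rejected candidate. By (6) and (12),

$$\delta_v\le\gamma_v+\beta_v+\eta\le3\gamma_v+2\eta. \tag{13}$$

Inequalities (11) and (13) give $\gamma_v+\eta\le3(\gamma_{v'}+\eta)+3(\gamma_{v''}+\eta)$. The tree has height $\log_2n$, so

$$\gamma_{v_0}+\eta\le2\eta\cdot6^{\log_2n}\le2n^3\eta .$$

*The root.* For each $a\in\mathbb F_R$ we choose a clause test $\tau_a$. If $a$ is the fingerprint of a candidate at $v_0$, we choose a clause that this unique candidate violates. Otherwise we choose any clause. In both cases, $(a,1)$ is not the state of a candidate for $\tau_a$. There are at most $n$ clauses, so (8), (6) and (10) give

$$\rho\le\sum_a\mu(v_0,\tau_a,(a,1))+\eta\le n\gamma_{v_0}+\eta\le2n^4\eta .\qquad\square$$

In Lemma 3, $K$ is close to $N$ on a logarithmic scale, but the number of occurrences is much larger. Composition makes this overhead negligible. The layout in the next lemma also keeps the span close to the size of a single copy.

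**Lemma 4.** *Fix an integer $j\ge1$. From a system with $N\ge2$ priced variables and $W_0$ occurrences, one can build in polynomial time a system with $N^j$ priced variables, such that:*

1. *if the given system is $k$-solvable, the new one is $k^j$-solvable;*
2. *if the given system is $(K,\Lambda)$-resistant, the new one is $(K^j,\Lambda^j)$-resistant;*
3. *the completed new system has at most $\sigma N^{j-1}$ occurrences, numbered with span $\sigma=4(j+1)W_0$.*

**Proof.** Place a copy of the system at each node of a complete $N$-ary tree with $j$ levels. The children of a copy correspond to its $N$ priced variables. Number the copies in depth-first preorder.

Suppose that variable $\pi$ of copy $a$ corresponds to the child $a'$. We join them by a *link*, consisting of the equations

$$\zeta_i=\zeta_{i+1}\qquad(a\le i<a').$$

Here $\zeta_a$ is $\pi$, $\zeta_{a'}$ is the head of copy $a'$, and the other $\zeta_i$ are new variables private to the link. The head of the new system is that of the top copy. Only the priced variables of the bottom copies remain priced.

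**1.** Proceed downward from the top copy, whose head is 1. Use the given solution in each copy whose head is 1, and the zero solution in the others. Give all variables of a link the value of its first variable. At most $k^j$ priced variables then equal 1.

**2.** Fix $x\ge0$ and $S$. Let $\eta_a$ be the part of $\operatorname{err}(x,S)$ that comes from the copies and links inside the subtree of $a$. We claim that if this subtree has $l$ levels and contains fewer than $K^l$ members of $S$, then the head of $a$ is at most $\Lambda^l\eta_a$.

For $l=1$, this is the hypothesis. For $l>1$, let $S_a$ consist of the variables of copy $a$ whose child subtrees contain at least $K^{l-1}$ members of $S$. Then $|S_a|<K$. Take an originally priced variable of $a$ outside $S_a$, with child $a'$. By induction, its value is at most $\Lambda^{l-1}\eta_{a'}$ plus the absolute residuals of its link. The error of copy $a$ with respect to $S_a$ is therefore at most $\Lambda^{l-1}\eta_a$. Resistance of that copy proves the claim.

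**3.** Let *stage* $i$ consist of the equations of copy $i$ and all link equations $\zeta_i=\zeta_{i+1}$. Put the equation $\rho=1$ in stage 1. In preorder, a link leaving copy $a$ has an equation in stage $i$ only if $a$ is $i$ or an ancestor of $i$. Thus a stage has at most $jN$ link equations, and at most

$$W_0+2jN+1\le(2j+2)W_0=\sigma/2$$

occurrences. Each variable occurs within two consecutive stages, so numbering the occurrences stage by stage gives span $\sigma$. There are at most $2N^{j-1}$ stages, which gives the stated total. □

**Proof of Theorem 1.** Choose $m\ge3$ with $(3m+5)/m^2\le\varepsilon$. Choose a constant $j$ such that the system of Lemma 3 always has $W_0\le n^{j-1}$ occurrences. Given a 3SAT formula, add unused variables until their number $n$ is a power of two and is at least $6m$, $28(j+1)$ and the number of clauses. The parameters of Lemma 3 satisfy

$$k\le n^{m+4},\qquad n^{m^2}=K\le N\le n^{m^2+3m+4},\qquad \Lambda=2n^4\le n^5 .$$

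Apply Lemma 4, and then Lemma 1 with $H=T^3$. We have $N^j\le W\le\sigma N^{j-1}$ and $7\sigma\le n^j$. Hence

$$n^{jm^2}=K^j\le W\le T\le7\sigma N^j\le n^{j(m^2+3m+5)} .$$

The transformation is polynomial. All demands and lead times are at most $6\sigma\le n^j\le T^{1/m^2}\le T^\varepsilon$. Moreover, $17\Lambda^j\le17n^{5j}\le n^{jm^2}\le T$, so $H\ge17\Lambda^jWK^j$.

1. If the formula is satisfiable, then $\mathrm{OPT}\le k^j\le T^{(m+4)/m^2}\le T^\varepsilon$.
2. If it is not, then $\mathrm{OPT}\ge K^j\ge T^{m^2/(m^2+3m+5)}\ge T^{1-\varepsilon}$.

This proves the first assertion. Using it with $\varepsilon/3$ gives a gap $T^{1-2\varepsilon/3}>T^{1-\varepsilon}$, which proves the second. □

### 2.3. The complexity of the two-scenario problem

With two scenarios, the constraints describe a network.

**Lemma 5.** *If $|\Omega|=2$, the nonnegative solutions of (2)–(3) are the feasible flows of an uncapacitated network with $3T$ arcs, integer supplies and total supply $D$. The arcs carry the variables $Z_t$, $I_t^1$ and $I_t^2$.*

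**Proof.** For $t\le T$, create a node $(1,t)$ with demand $d_t$ and a node $(2,t)$ with supply $d_t$. One further node stands for both $(1,T+1)$ and $(2,T+1)$. Put $a_t^\omega=\min(t+L_t^\omega,T+1)$. Send $Z_t$ from $(2,a_t^2)$ to $(1,a_t^1)$, send $I_t^1$ from $(1,t)$ to $(1,t+1)$, and send $I_t^2$ from $(2,t+1)$ to $(2,t)$. Conservation at $(\omega,t)$ is equation (2). Conservation at the further node follows by summation. □

**Theorem 2.** *Consider RULS with $|\Omega|=2$, no production costs, a constant holding cost and data bounded by a fixed polynomial in $T$. It is NP-hard to approximate within any constant, and in particular it is strongly NP-hard. For fixed $\varepsilon\in(0,1)$, it has no polynomial algorithm with ratio $2^{(\log T)^{1-\varepsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$.*

**Proof.** A label cover instance consists of a bipartite graph $(U,V,F)$ without isolated vertices, a label set $\Sigma$, and a map $p_f:\Sigma\to\Sigma$ for each edge $f$. A labelling satisfies $f=uv$ if $p_f$ sends the label of $u$ to that of $v$.

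We use the following result of Arora et al. (1998) and Raz (1998). There is a constant $\gamma>0$ such that, for each integer $\ell\ge1$, a 3SAT formula of size $n$ can be transformed in time $n^{O(\ell)}$ into a label cover instance with this property. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most a fraction $2^{-\gamma\ell}$ of them.

*From label cover to flows.* This step follows Even et al. (2005) and Chakrabarty et al. (2015). Each $u\in U$ supplies $\deg u$ units, and each $v\in V$ demands $\deg v$ units. For each label $a$, create:

- an arc $u\to(u,a)$ with capacity and fixed cost $\deg u$, for each $u\in U$;
- an arc $(v,a)\to v$ with capacity and fixed cost $\deg v$, for each $v\in V$;
- a free arc $(u,a)\to(v,p_f(a))$ of capacity 1, for each edge $f=uv$.

Sending one unit per edge, with arbitrary labels on the $U$ side, shows that a feasible flow exists.

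1. A labelling that satisfies all edges gives a flow of cost $2|F|$.
2. Suppose that a flow costs at most $2g|F|$. Let $A_z$ be the set of labels whose fixed-cost arc at vertex $z$ is used. The vertices with $|A_z|>4g$ have total degree at most $|F|/2$. So at least $|F|/2$ units of flow use edges whose two ends have at most $4g$ labels. Choose each label independently and uniformly from $A_z$. Every used arc of such an edge carries at most one unit and gives a different satisfying pair of labels. The edge is therefore satisfied with probability at least its flow divided by $16g^2$. Hence some labelling satisfies a fraction at least $1/(32g^2)$ of the edges.

The minimum flow costs in the two cases thus differ by a factor of at least $2^{\gamma\ell/2}/6$.

*From flows to lot sizing.* Let $\mathrm{cap}_e$ be the capacity of arc $e$, let $b_z$ be the net demand of node $z$, and let $C$ be the sum of all fixed costs. The horizon starts with four order periods per arc, without demand. Next comes one period for each arc $e$, with demand $\mathrm{cap}_e$. Then comes one period for each node $z$, with demand

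$$b_z+\sum_{e\text{ leaving }z}\mathrm{cap}_e\ \ge 0 .$$

A last period without demand receives all orders placed after the order periods. The holding cost is $2C+1$.

The first two orders of arc $e$ are $P_e$ and $Q_e$. In scenario 1, both arrive in the period of $e$. In scenario 2, $P_e$ arrives in the period of the node that $e$ enters, and $Q_e$ in that of the node that $e$ leaves. The other two orders mirror these, with the scenarios exchanged. Only $P_e$ has a setup cost, equal to the fixed cost of $e$.

A flow $x$ gives a plan with the same cost and no inventory: set $P_e=x_e$ and $Q_e=\mathrm{cap}_e-x_e$, and give the mirror orders the same quantities. Conversely, in a plan without inventory, the arc periods in scenario 1 and the node periods in scenario 2 force $(P_e)$ to be a feasible flow.

An optimal plan costs at most $C$, so it has $\sum_t(I_t^1+I_t^2)<1$. Keep its setups and minimize this sum. By Lemma 5 and the integrality of network flows, the minimum is an integer, and hence it is zero. Thus OPT equals the minimum flow cost.

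All data are polynomially bounded in $T$, and $T=n^{O(\ell)}$. Constant values of $\ell$ give the first assertion. For the second, take $\ell=\lceil(\log n)^{2/\varepsilon}\rceil$, so that $(\log T)^{1-\varepsilon}=o(\ell)$. □

## 3. The cases with capacities and lost sales

In the capacitated problem, $M$ is replaced in (4) by a capacity $Capa_t$. With lost sales, a variable $R_t^\omega\in[0,d_t]$ is added to the left-hand side of (2), and its penalty is added to the holding cost of scenario $\omega$.

**Corollary 1.** *Theorem 1 remains true under any combination of the following changes: $Capa_t=1$ for all $t$; lost sales are allowed at unit penalty $T^3$; order quantities must be integers.*

**Proof.** In Lemma 1, the plan that shows feasibility and the plan of part 1 have 0–1 quantities and lose no sales. Capacities and integrality can only raise the optimum in part 2. With lost sales at penalty $H$, a plan of cost less than $K$ satisfies $\sum_t(I_t^\omega+R_t^\omega)\le\eta$. Since $X_t^\omega-d_t=I_t^\omega-I_{t-1}^\omega-R_t^\omega$, inequality (5) still holds. The rest of the proof is unchanged. □

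## 4. Approximation algorithms and the sharpness of Theorem 1

The three algorithms below use standard techniques. Their purpose is to show that the parameters of Theorem 1 cannot be improved.

### 4.1. The exponent

**Proposition 1.** *For any number of scenarios, RULS has a polynomial algorithm with ratio $T$.*

**Proof.** For each $s\in\{0,s_1,\dots,s_T\}$, allow orders only in the periods with $s_t\le s$. Minimize the production cost plus the worst holding cost by linear programming, and return the best plan found. Let $s$ be the largest setup cost paid by an optimal plan, and let $V$ be the rest of its cost after all setups are removed. For this $s$, the plan found costs at most $Ts+V\le T\cdot\mathrm{OPT}$. □

### 4.2. The number of scenarios

Any exponent below one suffices here, and we do not try to optimize it.

**Proposition 2.** *For $|\Omega|=2$ and $D\ge1$, RULS has a polynomial algorithm with ratio $O(T^{3/4}\log(2D))$.*

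**Proof.** Replace the maximum in (1) by the sum over the two scenarios. This loses a factor of at most 2. By Lemma 5, we obtain a flow problem in which arc $e$ has a fixed cost $f_e$ and a unit cost $\kappa_e$. It has an integral optimal flow, of cost $C^*$ say. The case $C^*=0$ is solved by a flow computation on the arcs without cost. Otherwise, by trying powers of two, we may assume that we know $B$ with $C^*\le B<2C^*$.

Put $k=\lceil T^{1/4}\rceil$. Replace each arc $e$ by at most two parallel copies:

- a *free* copy of capacity $\lfloor B/(k\kappa_e)\rfloor$, if $f_e\le B/k$;
- a *paid* copy of capacity $\lfloor B/\kappa_e\rfloor$, if $f_e\le B$.

The capacities are infinite if $\kappa_e=0$. Attach a source and a sink in the usual way, so that the feasible flows are those of value $D$. At most $k$ arcs cost more than $B/k$ in the optimal flow. Hence the free copies, together with some set $J^*$ of at most $k$ paid copies, can carry $D$ units. Conversely, a flow on the free copies and a set $J$ of paid copies costs at most $6TB/k+2B|J|$.

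Start with $J=\emptyset$. In each round, compute a maximum flow on the free copies and $J$. Suppose that it falls short of $D$ by $\Delta>0$, and put $\psi=\Delta/(k+2)^2$. Form an auxiliary graph with two kinds of arcs. It has an arc $uv$ of length 0 whenever the residual network can send $\psi$ units from $u$ to $v$. It also contains, with length 1, each paid copy outside $J$ of capacity at least $\psi$.

This graph has a source–sink path of length at most $k$. Indeed, the residual network together with $J^*\setminus J$ can carry $\Delta$ units. Decompose such a flow into paths, cut the paths at the arcs of $J^*\setminus J$, and merge the residual pieces that have the same endpoints into single arcs. This gives a flow of value $\Delta$ on at most $k+(k+1)^2\le(k+2)^2$ arcs. It decomposes into at most that many paths, apart from cycles. So some simple path carries at least $\psi$ on every arc, and it lies in the auxiliary graph.

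Add to $J$ the paid copies on a shortest source–sink path. Every source–sink cut is crossed by an arc of this path, so it now has residual capacity at least $\psi$. The integer shortfall is thus multiplied by at most $1-(k+2)^{-2}$ in each round. It vanishes after $O(k^2\log(2D))$ rounds, and then $|J|=O(k^3\log(2D))$. The cost is $O\big(B(T/k+k^3\log(2D))\big)$, as required. □

For polynomially bounded demands, the ratio is $O(T^{3/4}\log T)$. Therefore Theorem 1 cannot hold for all $\varepsilon$ with two scenarios, unless P = NP.

### 4.3. The length of the lead times

**Proposition 3.** *Fix $|\Omega|$. If all lead times are at most $L$, and all costs and demands are at most an integer $\Gamma\ge1$, then a plan of cost at most $2|\Omega|\cdot\mathrm{OPT}$ can be found in time $(2T\Gamma)^{O(L+1)}$.*

**Proof.** If $\mathrm{OPT}<1$, an optimal plan pays no setup cost, and the algorithm of Proposition 1 is exact.

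Otherwise, take an optimal plan with all $Z_t\le D\le T\Gamma$. Round each $Z_t$ up to a multiple of $1/(2T^2\Gamma)$. The plan remains feasible and needs no new setup. Its production cost and each of its holding costs rise by at most $1/2$, so it costs at most $2\,\mathrm{OPT}$.

Replace the maximum in (1) by a sum, losing a factor of at most $|\Omega|$. The inventories of period $t$ are determined by the total quantity ordered up to $t$ and the last $L$ order quantities. On the grid there are $(2T\Gamma)^{O(L+1)}$ such states, and dynamic programming finds the best grid plan for the summed objective. Return the better of this plan and that of Proposition 1. □

Consequently, if Theorem 1 held with lead times $T^{o(1)}$, then 3SAT could be solved in time $2^{n^{o(1)}}$.

## 5. Conclusion

Unless P = NP, the best polynomial-time ratio for robust lot sizing with three or more lead-time scenarios has exponent exactly one: ratio $T$ is attainable, and ratio $T^{1-\varepsilon}$ is not. The lower bound holds with polynomially bounded data and lead times at most $T^\varepsilon$, and also with unit capacities or lost sales. With two scenarios, the problem is strongly NP-hard and has no constant ratio unless P = NP, but our upper and lower bounds for that case do not match. All our hard instances use crossing orders and period-dependent setup costs. The cases without crossing, or with a common setup cost, are not settled here.
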